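# How Many Levels of a Fractal Can One Layer Resolve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractal distributions are a basic example of depth separation, but beyond one dimension it is not known how fast they trade width for depth. For a fractal in $\mathbb R^d$ with $r^n$ pieces and a ReLU network with $L$ hidden layers, known bounds put the width needed for zero error between roughly $r^{n/(dL)}$ and $r^{2n/L}$. We relate this trade-off to the thinnest one-dimensional projection of a self-similar fractal. If that projection has entropy $h$ per level, then a network of width $k$ cannot resolve more than about $L\log k/h$ levels, even approximately. For fractals with generic rotations, this replaces $d$ in the lower bound by $\max\{1,D\}$, where $D$ is the Hausdorff dimension. We match this bound, using two extra layers, when $D\le1$ or the fractal has a lattice structure. Improving it in any remaining case would separate $\mathsf{TC}^0$ from $\mathsf{P/poly}$. As a consequence, arbitrarily small rotations can raise the required width from about $2^{n/L}$ to about $2^{dn/L}$. We also find the exact rates for the Sierpiński triangle and the Vicsek set.

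## 1 Introduction

Malach and Shalev-Shwartz [8] introduced fractal distributions as a model in which the benefit of depth can be followed one scale at a time. Positive examples lie in the $n$-th level of a fractal generated by $r$ maps, and negative examples lie outside it. The *approximation curve* of the distribution records the accuracy gained by resolving the first $j$ levels. To turn this curve into a statement about networks, one must know how many levels a given network can resolve.

On the line, [8] shows that a layer of width $k$ is worth about $\log_r k$ levels, up to a factor of two. In $\mathbb R^d$ their construction still resolves about $\frac12\log_r k$ levels per layer, while their lower bound allows $d\log_r k$ and applies only to zero error. The factor $d$ appears because $k$ hyperplanes form about $k^d$ cells. But cells are useful only if they fit the pieces of the fractal. We ask which geometric property of the fractal decides how many of them can be used.

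Our answer is the **projection entropy** $h$, the smallest entropy per level among the projections of the fractal onto lines. We prove that a layer resolves at most about $\log k/h$ levels, outside an exponentially small fraction of the pieces. This holds in every dimension and at every depth, with no restriction on the weights. We then build networks that attain this rate for several classes of fractals. For these classes, the approximation curve and the number $h$ determine the approximation error, up to two layers and lower-order terms.

The resulting rates cannot be read from $r$ and $d$. With generic rotations, the bound is $\max\{1,D\}\log_r k$ levels per layer. So a generic fractal of dimension at most one gains nothing from the space around it, although an arbitrarily close fractal may gain the full factor $d$. For the Sierpiński triangle, the required width is about $(3\cdot2^{-2/3})^{n/L}$.

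Our results concern approximation, and make no claim about training. They assume that the maps are similarities with a common ratio. The lower bound covers all such fractals, while the matching constructions cover the classes listed in Corollary 1.

## 2 Related Work

Many depth separation arguments count linear regions [9] or oscillations along a line [14]. The closest work to ours is [8]. It realizes a fractal distribution with width $5dr^s$ and depth $2\lfloor n/s\rfloor+2$, and shows that exact classification at depth $t$ needs width $\frac de r^{n/(td)}$. Its lower bound in terms of the approximation curve is limited to $d=1$. Dym, Sober and Daubechies [1] also construct networks of constant width and depth $O(n)$ for fractals. The dimension of the data appears in approximation rates for smooth functions [10], but there the cost comes from the size of the function class. Here the target is a single set, generated by finitely many parameters.

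Our geometric tools come from the study of projections. Hochman and Shmerkin [6] showed that self-similar measures with dense rotations have no exceptional projections, and Falconer and Jin [2] removed the separation assumption. We use this result and a theorem of Hochman [5] to evaluate $h$. Our lower bound adapts the idea of adding up local entropies from [6].

Covering fractals by thin tubes is a related problem. Harangi [4] and Pyörälä, Shmerkin, Suomala and Wu [12] obtain small covers from projections of low entropy, and [12] points out the contrast between fractals with and without rotations. For planar systems with a common irrational rotation, Shmerkin [13] and Wu [16] bound the intersection with every line. Our Lemma 2 discards a small set of pieces, which allows an elementary proof in every dimension and for every rotation group. These works do not consider networks.

Our constructions use Kaufman's averaging over directions [7] and Nepomnjaščiĭ's method of guessing checkpoints [11]. Theorem 4 follows the approach of Vardi and Shamir [15], who relate depth separation to circuit lower bounds.

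## 3 Preliminaries

Let $K_0\subset\mathbb R^d$, $d\ge2$, be a compact convex polytope with non-empty interior. We consider an iterated function system (IFS) of $r\ge2$ maps
$$F_i(x)=\lambda O_ix+v_i,$$
where $0<\lambda<1$ and the matrices $O_i$ are orthogonal.

**Assumption 1.** *The sets $F_i(K_0)$ lie in $K_0$, have disjoint interiors, and do not cover $K_0$.*

Unlike [8], we allow these sets to touch. For a word $w\in[r]^j$, write $F_w=F_{w_1}\circ\dots\circ F_{w_j}$ and $O_w=O_{w_1}\cdots O_{w_j}$. We call $Q_w=F_w(K_0)$ a *piece* of level $j$, and let $K_j$ be the union of these pieces. The prefix of $w$ of length $i$ is $w|i$. The limit set has Hausdorff dimension $D=\log r/\log(1/\lambda)$ (see [3]). Logarithms are natural, and implicit constants may depend on the IFS.

Given a margin $\gamma>0$, the *core* of a piece consists of its points at distance at least $\gamma$ from its boundary. We always take $\gamma$ small enough that the cores are non-empty. A *fractal distribution* $\mathcal D_n$ gives each label $y=\pm1$ probability $\frac12$. Its positive examples lie in the cores of level $n$, and its negative examples lie outside $K_n$. Its approximation curve is
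$$P(j)=1-\mathbb P[x\in K_j,\ y=-1].$$

We call $\mathcal D_n$ *fine* if $P(n-1)=\frac12$. We call it *even* if, at each level $j\le n$, the boundaries of the pieces have probability zero and each label has the same mass on all pieces. Equal mass is also the hypothesis of the one-dimensional bound in [8]. Every approximation curve is attained by an even distribution: sample positive examples uniformly from the cores, and negative examples from a mixture of the uniform distributions on the sets $K_{j-1}\setminus K_j$.

Networks are fully connected, with activation $\sigma(t)=\max\{t,0\}$ and an affine output, and they classify by sign. Let $\mathrm{err}_{\mathcal D}(k,L)$ be the infimum of the error on $\mathcal D$ over networks with $L$ hidden layers of width at most $k$.

We say that the IFS has **rate** $\kappa>0$ if, for all $L\ge1$ and $0<\epsilon<\kappa$, every sequence of even fine distributions satisfies
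$$\mathrm{err}_{\mathcal D_n}\big(e^{(\kappa-\epsilon)n/L},L\big)\to\tfrac12,\qquad \mathrm{err}_{\mathcal D_n}\big(e^{(\kappa+\epsilon)n/L},L+2\big)\to0 .$$
Taking $L$ large shows that an IFS has at most one rate.

## 4 Expressivity and Approximation

We first bound the number of levels that a network can resolve, and then give constructions that reach this bound.

### 4.1 Projection Entropy

Let $w$ be an infinite word with independent uniform letters, and let $X$ be the point common to all the pieces $Q_{w|j}$. Write $H$ for Shannon entropy. For $\theta\ne0$ define
$$H_m(\theta)=H\big(\lfloor\lambda^{-m}\langle\theta,X\rangle\rfloor\big),\qquad h(\theta)=\limsup_{m\to\infty}\frac{H_m(\theta)}m .$$
The value $h(\theta)$ depends only on the direction of $\theta$. The **projection entropy** of the IFS is $h=\inf_\theta h(\theta)$.

Let $\mu_\theta$ be the law of $\langle\theta,X\rangle$, and let $\dim$ denote lower Hausdorff dimension. Then
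$$\log(1/\lambda)\cdot\dim\mu_\theta\ \le\ h(\theta)\ \le\ \min\{\log r,\log(1/\lambda)\}.\tag{1}$$
The first inequality is the standard comparison of Hausdorff and entropy dimension [2, Section 2.8]. The second follows by counting the possible values of the integer part.

**Theorem 1.** *For every $0<\alpha<h$ there are $c,C>0$, depending only on $\alpha$ and the IFS, with the following property. For every even distribution $\mathcal D_n$, all $k,L\ge1$ and all $j\le n$,*
$$\mathrm{err}_{\mathcal D_n}(k,L)\ \ge\ \big(1-e^{-c(j-j_0)}\big)\big(1-P(j)\big),\qquad\text{where } j_0=L\Big(\frac{\log k}{\alpha}+C\Big).$$

The proof is in Appendix A. The idea is to zoom in on a random point of the fractal. Once the first $\ell-1$ layers are affine on the current piece, layer $\ell$ cuts that piece along at most $k$ hyperplanes. We show that after about $\log k/\alpha$ further levels, the piece around our point misses all of them. These waiting times add up over the layers, after which the network predicts one label on the whole piece.

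The main difficulty is that $h$ describes typical hyperplanes in a fixed direction, whereas each neuron may choose its own direction and an atypical position. We therefore remove one small set of pieces, chosen independently of the network, outside which all hyperplanes behave typically.

### 4.2 Matching Constructions

We say that a network *realizes* level $n$ if it is positive on all cores of level $n$ and negative outside $K_n$. In the next two theorems, $L$ is fixed, $n\to\infty$, and the bounds are uniform in the margin.

**Theorem 2.** *If $D\le1$, then level $n$ is realized by a network with $L+2$ hidden layers and width $O(n^{2L}r^{n/L})$.*

The proof splits the pieces of level $s\approx n/L$ into $O(s^2)$ classes, each with disjoint projections in some direction. Within a class, a single layer can undo $s$ levels of the IFS. The network tries all sequences of classes in parallel.

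To undo more than $\log_r k$ levels, a layer has to identify a piece without spending a neuron on each candidate. This is possible when the pieces have integer coordinates. We call the IFS a *lattice IFS* if
$$F_i(x)=A^{-1}(x+a_i),\qquad A\Lambda\subseteq\Lambda,\quad a_i\in\Lambda,$$
for a full-rank lattice $\Lambda$. The $a_i$ are its *digits*. It is a *grid IFS* if also $A=bI$ for an integer $b\ge2$. We write $\Lambda^*$ for the dual lattice.

**Theorem 3.**

1. *For a lattice IFS, level $n$ is realized by a network with $L+2$ hidden layers and width $\lambda^{-n/L}e^{O(\sqrt n)}$.*
2. *For a grid IFS, let $\xi_1,\dots,\xi_d\in\Lambda^*$ be linearly independent, let $h^*=\max_ih(\xi_i)$, and let $\epsilon>0$. Some network with $L+2$ hidden layers and width at most $e^{(h^*+\epsilon)n/L}$ is negative outside $K_n$ and positive on a $1-o(1)$ fraction of the cores of level $n$.*

Together, these theorems locate the part of the approximation curve that a network can reach.

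**Corollary 1.** *Suppose that $h>0$ and that one of the following holds:*

1. *$h=\log r$.*
2. *The IFS is a lattice IFS and $h=\log(1/\lambda)$.*
3. *The IFS is a grid IFS, and for every $\epsilon>0$ the vectors $\xi\in\Lambda^*\setminus\{0\}$ with $h(\xi)\le h+\epsilon$ span $\mathbb R^d$.*

*Then the IFS has rate $h$. Moreover, fix $L$ and $0<\epsilon<1$, and set $j_\pm=\lfloor(1\pm\epsilon)L\log k/h\rfloor$. As $k\to\infty$, every even $\mathcal D_n$ with $n\ge j_+$ satisfies*
$$\mathrm{err}_{\mathcal D_n}(k,L)\ge1-P(j_+)-o(1),\qquad \mathrm{err}_{\mathcal D_n}(k,L+2)\le1-P(j_-)+o(1).$$

**Proof.** For the lower bounds, apply Theorem 1 with $\alpha$ close to $h$, at $j=n-1$ and at $j=j_+$.

For the upper bounds, note that case 1 forces $D\le1$, by (1). So in each case Theorem 2 or 3, applied at level $j$, gives a network of width $e^{hj/L+o(j)}$. It is negative outside $K_j$ and positive on almost all cores of level $j$. The positive examples are divided equally between these cores, so the error is at most $1-P(j)+o(1)$. Take $j=n$ and $j=j_-$. ∎

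## 5 Dimension Analysis

We say that the IFS has *dense rotations* if $O_1,\dots,O_r$ generate a dense subgroup of $SO(d)$. This holds for almost every tuple in $SO(d)^r$. In the plane, it suffices that one of the rotation angles is an irrational multiple of $\pi$.

**Corollary 2.** *An IFS with dense rotations has*
$$h=\frac{\log r}{\max\{1,D\}} .$$
*Hence, for fixed $L$ and $0<\epsilon<1$, networks with $L$ hidden layers and width $r^{(1-\epsilon)n/(L\max\{1,D\})}$ have error at least $\frac12-o(1)$ on even fine distributions. If $D\le1$, or if the IFS is a lattice IFS, then its rate is $h$.*

**Proof.** By Assumption 1, the law of $X$ is a self-similar measure of dimension $D$. With dense rotations, every projection of such a measure onto a line has dimension $\min\{1,D\}$ [2, Corollary 1.2]. The two sides of (1) therefore agree. Now apply Theorem 1 and Corollary 1. ∎

The lattice case includes planar fractals whose dimensions are dense in $(0,2)$. Identify $\mathbb R^2$ with $\mathbb C$, and take $K_0=[-1,1]^2$ and $A=p+\mathrm i$ for an integer $p\ge5$. Choose any two or more digits from the $\Theta(p^2)$ points of $3\mathbb Z[\mathrm i]$ with modulus at most $|A|-\sqrt2$. The pieces are disjoint and lie in $K_0$. The rotations are dense because $A/\bar A$ is not one of $\pm1,\pm\mathrm i$, the only roots of unity in $\mathbb Q(\mathrm i)$.

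The next corollary shows that the whole factor $d$ can depend on an arbitrarily small perturbation. Its systems also satisfy the geometric assumptions of [8].

**Corollary 3.** *Let $K_0=[-1,1]^d$ and $\lambda=2^{-d}$, and let the $v_i$ be the $2^d$ points of $\{\pm\frac12\}^d$. If every $O_i$ is the identity, the rate is $\log2$. If the rotations are dense, the rate is $d\log2$.*

**Proof.** Each $F_i(K_0)$ lies within distance $2^{-d}\sqrt d<\frac12$ of $v_i$, so Assumption 1 holds. Since $D=1$, the second claim follows from Corollary 2.

Without rotations we have a grid IFS. The coordinates of $X$ are independent, and each coordinate direction has entropy $\log2$ per level. For a general $\theta$, choose $i$ with $\theta_i\ne0$ and condition on the other coordinates. This gives $h(\theta)\ge\log2$, so case 3 of Corollary 1 applies. ∎

### 5.1 Hardness of Improving the Bound

For dense rotations, the remaining case is $D>1$ without a lattice structure. Here $h=\log(1/\lambda)$, and we do not have an unconditional matching construction. However, a larger exponent would settle a long-standing problem in circuit complexity. Recall that $\mathsf{TC}^0$ consists of the functions computed by non-uniform threshold circuits of constant depth and polynomial size.

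**Theorem 4.** *Suppose that $\mathsf{TC}^0=\mathsf{P/poly}$. For every IFS and every $\gamma_0>0$ there is $L_0$ such that, for every $L$, level $n$ with margin $\gamma_0\lambda^n$ is realized by a network with $L+L_0$ hidden layers and width $\lambda^{-n/L}\mathrm{poly}(n)$.*

Taking $L$ large, we see that proving Theorem 1 with some $\alpha>\log(1/\lambda)$, for even one IFS, would show that $\mathsf{TC}^0\ne\mathsf{P/poly}$.

## 6 Examples

We now turn to classical planar fractals, whose maps have no rotations.

**Theorem 5.** *Consider a planar grid IFS with $h>0$. Suppose that some rotation $T\ne\pm I$ preserves $\Lambda$ and maps the digit set to a translate of itself. Then the IFS has rate $h$, and $h$ is the infimum of $h(\xi)$ over primitive $\xi\in\Lambda^*$. For such $\xi$ and a uniformly random digit $a$,*
$$H\big(\langle\xi,a\rangle\bmod b\big)\ \le\ h(\xi)\ \le\ H\big(\langle\xi,a\rangle\big).\tag{2}$$

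We apply this to the standard versions of three fractals from the experiments of [8]. Digits are written in a basis of $\Lambda$. For the first fractal, $K_0$ is the equilateral triangle whose vertices are the digits. For the others, $K_0=[-\frac12,\frac12]^2$.

| Fractal | $b$ | Digits | Bases $r^{1/d}$ and $r^2$ from [8] | Exact base $e^h$ |
|---|---|---|---|---|
| Sierpiński triangle | 2 | $(0,0),(1,0),(0,1)$ | $1.73$ and $9$ | $3\cdot2^{-2/3}\approx1.89$ |
| 2D Cantor set | 3 | $(\pm1,\pm1)$ | $2$ and $16$ | $2$ |
| Vicsek set | 3 | $(0,0),(\pm1,0),(0,\pm1)$ | $2.24$ and $25$ | $5\cdot3^{-3/5}\approx2.59$ |

To obtain the last column we use the formula for $h$ and (2), whose proofs do not need $h>0$. A primitive $\xi$ is non-zero modulo $b$. So, up to order, the probabilities of the values of $\langle\xi,a\rangle\bmod b$ are:

- $(\frac13,\frac23)$ for the triangle;
- $(\frac12,\frac12)$ or $(\frac14,\frac14,\frac12)$ for the Cantor set;
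- $(\frac15,\frac15,\frac35)$ or $(\frac15,\frac25,\frac25)$ for the Vicsek set.

In each case the first vector has the smallest entropy, and $\xi=(1,0)$ attains it on both sides of (2).

For the triangle, small error is exponentially cheaper than realization. The line through the centers of the $2^n$ bottom pieces leaves $K_n$ between consecutive cores. A network has at most $(k+1)^L$ linear pieces on a line, so realization requires $k\ge2^{n/L}-1$. For large fixed $L$, this is exponentially larger than the width $1.89^{n/(L-2)}$ that gives error $o(1)$ on every even distribution.

Finally, one thin direction need not suffice for realization. A product of two Cantor sets with a common ratio and $r_1<r_2$ maps has $h\le\log r_1$, but the same line argument gives $k\ge r_2^{n/L}-1$. Finding the rate for general systems without symmetry, and for affine maps that are not similarities, remains open.

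## A Proof of Theorem 1

Throughout the appendices, $\rho=\operatorname{diam}K_0$ and $z_u=F_u(z)$, where $z\in K_0$ is a fixed point. We use two elementary facts. If two random variables differ by $O(1)$, then the entropies of their integer parts differ by $O(1)$. The same holds if they differ by any deterministic constant.

We first show that the entropy grows uniformly over directions.

**Lemma 1.** *Let $G_m=\inf_{\|\theta\|=1}H_m(\theta)$. Then $\liminf_m G_m/m\ge h$.*

**Proof.** Fix a unit vector $\theta$, and let $Y_m=\lfloor\lambda^{-m}\langle\theta,X\rangle\rfloor$ and $u=w|m$. Given either $Y_{m+p}$ or $u$, the variable $Y_m$ has $O(1)$ possible values. Hence
$$H(Y_{m+p})\ge H(Y_m)+H(Y_{m+p}\mid Y_m,u)-O(1)\ge H(Y_m)+H(Y_{m+p}\mid u)-O(1).$$
Given $u$, the variable $\lambda^{-m-p}\langle\theta,X\rangle$ is distributed as a translate of $\lambda^{-p}\langle O_u^\top\theta,X'\rangle$, where $X'$ is an independent copy of $X$. So for some constant $B$,
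$$H_{m+p}(\theta)\ge H_m(\theta)+G_p-B.\tag{3}$$
Enlarging $B$, we also have $|H_m(\theta)-H_m(\theta')|\le B$ whenever $\|\theta-\theta'\|\le\lambda^m$.

Fix $0<\beta<h$. Each unit vector $\theta$ has some $m\ge1$ with $H_m(\theta)\ge\beta m+2B$, and then $H_m\ge\beta m+B$ near $\theta$. By compactness there is $m_0$ such that every unit vector satisfies $H_m(\theta)\ge\beta m+B$ for some $1\le m\le m_0$. Using this $m$ in (3), induction gives $G_p\ge\beta(p-m_0)$ for all $p$. ∎

In the next lemma, it is essential that the second term is not multiplied by $k$.

**Lemma 2.** *For every $0<\alpha<h$ there are $c_0\in(0,\alpha]$ and $C_0$ such that, for any $k$ hyperplanes and any $s\ge0$, the fraction of pieces of level $s$ that meet one of the hyperplanes is at most*
$$C_0\big(ke^{-\alpha s}+e^{-c_0s}\big).$$

**Proof.** *One block.* For a unit vector $\theta$ and $u\in[r]^m$, define
$$N(\theta,u)=\#\{u'\in[r]^m:|\langle\theta,z_u-z_{u'}\rangle|\le3\rho\lambda^m\},\qquad\phi(\theta,u)=\log\frac{r^m}{N(\theta,u)}.$$
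Note that $0\le\phi\le m\log r$. Let $u$ be uniform, and let $p$ be the law of $Y=\lfloor\lambda^{-m}\langle\theta,z_u\rangle\rfloor$. With $R=\lceil3\rho\rceil+1$, we have $N(\theta,u)/r^m\le\sum_{|i|\le R}p(Y+i)$. By Jensen's inequality,
$$\mathbb E\log\frac{\sum_{|i|\le R}p(Y+i)}{p(Y)}\le\log(2R+1).$$
Thus $\mathbb E\,\phi(\theta,u)\ge H(Y)-O(1)\ge G_m-O(1)$. Choose $\beta\in(\alpha,h)$. By Lemma 1, we can fix $m$ so that $\mathbb E\,\phi(\theta,u)\ge\beta m$ for every unit $\theta$.

*Regular words.* Let $u_1,u_2,\dots$ be independent uniform words of length $m$, and put
$$S_q(\theta)=\sum_{i=1}^q\phi\big(O_{u_1\cdots u_{i-1}}^\top\theta,\ u_i\big).$$
Fix a finite $\lambda^m$-net $\Theta$ of the unit sphere. Call $u_1\cdots u_q$ *regular* if $S_q(\theta)\ge\alpha mq$ for all $\theta\in\Theta$. Each summand has conditional mean at least $\beta m$ given the earlier blocks. By the Azuma–Hoeffding inequality,
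$$\mathbb P[u_1\cdots u_q\text{ is not regular}]\le|\Theta|\exp\big(-2q(\beta-\alpha)^2/\log^2r\big).\tag{4}$$

*One hyperplane.* Let $\Pi$ be a hyperplane with unit normal $\nu$, and choose $\theta\in\Theta$ with $\|\theta-\nu\|\le\lambda^m$. We claim that
$$Z_q=\mathbf 1[Q_{u_1\cdots u_q}\cap\Pi\ne\emptyset]\,e^{S_q(\theta)}$$
is a supermartingale.

Condition on $v=u_1\cdots u_{q-1}$. If $Q_v$ misses $\Pi$, then $Z_q=Z_{q-1}=0$. Otherwise, let $U$ be the set of $u\in[r]^m$ for which $Q_u$ meets $F_v^{-1}(\Pi)$. The normal of this hyperplane is $O_v^\top\nu$, which is within $\lambda^m$ of $\theta'=O_v^\top\theta$. For $u,u'\in U$, choose points $x\in Q_u$ and $x'\in Q_{u'}$ on it. Then
$$|\langle\theta',z_u-z_{u'}\rangle|\le2\rho\lambda^m+|\langle\theta'-O_v^\top\nu,\ x-x'\rangle|\le3\rho\lambda^m .$$
Hence $N(\theta',u)\ge|U|$ for every $u\in U$. It follows that $r^{-m}\sum_{u\in U}e^{\phi(\theta',u)}\le1$, which proves the claim.

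Since $\mathbb EZ_q\le1$, the probability that the word is regular and its piece meets $\Pi$ is at most $e^{-\alpha mq}$. Sum this over the $k$ hyperplanes and add (4) once. This proves the lemma for $s=mq$. For general $s$, pass to the prefix of length $m\lfloor s/m\rfloor$. ∎

**Proof of Theorem 1.** Fix a network. Treat its input as layer $0$ and its output as layer $L+1$. Reveal a random infinite word $w$ letter by letter, and define stopping times $0=\tau_0\le\dots\le\tau_{L+1}$ as follows.

Suppose that layer $\ell-1$ is affine on $Q_{w|\tau_{\ell-1}}$. On this piece, each pre-activation of layer $\ell$ agrees with an affine function. The zero sets of the non-constant ones are at most $k$ hyperplanes. Let $\tau_\ell$ be the first $i\ge\tau_{\ell-1}$ such that $Q_{w|i}$ misses them all. Every pre-activation of layer $\ell$ has constant sign on $Q_{w|\tau_\ell}$, so layer $\ell$ is affine there. In particular, the output has constant sign on $Q_{w|\tau_{L+1}}$.

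Let $s_0=\lceil\log k/\alpha\rceil$. Given $w|\tau_{\ell-1}$, the hyperplanes are fixed and the later letters are independent and uniform. Pull the hyperplanes back to $K_0$ and apply Lemma 2. For every $i\ge0$ we get
$$\mathbb P\big[\tau_\ell-\tau_{\ell-1}>s_0+i\ \big|\ w|\tau_{\ell-1}\big]\le2C_0e^{-c_0i}.$$
For $\ell=L+1$ there is at most one hyperplane, so this holds with $0$ in place of $s_0$.

Set $c=c_0/2$. Summing these tails and conditioning layer by layer gives $\mathbb Ee^{c\tau_{L+1}}\le C_1^{L+1}e^{cLs_0}$ for a constant $C_1\ge1$. With $C=1+2\log C_1/c$, Markov's inequality yields
$$\mathbb P[\tau_{L+1}>j]\le e^{-c(j-j_0)}.$$

So the prediction is constant on at least a $1-e^{-c(j-j_0)}$ fraction of the pieces of level $j$. Each piece has positive mass $r^{-j}/2$ and negative mass $r^{-j}(1-P(j))\le r^{-j}/2$. A constant prediction errs on at least the smaller of the two, and summing over the pieces completes the proof. ∎

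## B Proof of Theorem 2

We use three operations, each requiring one hidden layer.

- For a compact convex polytope $Q=\{x:g_i(x)\le0\text{ for all }i\}$ with affine $g_i$, we compute $\psi_Q=\sum_i\sigma(g_i)$. It vanishes exactly on $Q$ and tends to infinity with $\|x\|$.
- Given $M$ disjoint compact intervals, possibly single points, $O(M)$ neurons compute a function with prescribed constant values on them. They also compute a non-negative *penalty* that vanishes exactly on their union.
- Two neurons carry a number to the next layer.

A *test* is a function $\Phi\ge\psi_{K_0}$, computed by a network, whose zero set lies in the interior of $K_n$.

**Lemma 3.** *Given $B$ tests with $\ell$ hidden layers and width $k$, there is a network with $\ell+1$ hidden layers and width $Bk$ that is positive on all their zero sets and negative outside $K_n$.*

**Proof.** Each test $\Phi_i$ is continuous and tends to infinity. It is therefore bounded below by some $\eta>0$ outside the interior of $K_n$, and we may use the same $\eta$ for all $i$. Take $\sum_i\sigma(1-\Phi_i/\eta)-\frac12$. ∎

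Call $U\subseteq[r]^s$ *ordered* if, for some unit $\theta$, the intervals $I_u=\langle\theta,Q_u\rangle$, $u\in U$, are pairwise disjoint.

**Lemma 4.** *If $D\le1$, then $[r]^s$ is a union of $O(s^2)$ ordered sets.*

**Proof.** Fix $u\in[r]^s$ and $0\le i\le s$. By comparing volumes, a ball of radius $\rho\lambda^i$ meets $O(1)$ pieces of level $i$. So $O(r^{s-i})$ words $u'$ satisfy $\|z_u-z_{u'}\|\le\rho\lambda^i$.

If $I_u$ meets $I_{u'}$, then $|\langle\theta,z_u-z_{u'}\rangle|\le2\rho\lambda^s$. For a uniformly random $\theta$ and $\|z_u-z_{u'}\|>\rho\lambda^{i+1}$, this has probability $O(\lambda^{s-i})$. Since $r\lambda\le1$, the expected number of intervals meeting $I_u$ is at most
$$\sum_{i=0}^sO\big((r\lambda)^{s-i}\big)=O(s).$$

Thus, for every non-empty $V\subseteq[r]^s$, some direction gives an intersection graph on $V$ of average degree $O(s)$. By Turán's theorem, $V$ has an ordered subset of size $\Omega(|V|/s)$. Removing such subsets repeatedly exhausts $[r]^s$ in $O(s^2)$ rounds. ∎

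**Lemma 5.** *Let $U$ be ordered in direction $\theta$. One hidden layer of width $O(|U|)$ computes a map $G_U$ that equals $F_u^{-1}$ on $B_u=\{x\in K_0:\langle\theta,x\rangle\in I_u\}$, for every $u\in U$.*

**Proof.** List the words as $u_1,u_2,\dots$ in the order of their intervals. For each consecutive pair $u_i,u_{i+1}$, consider the affine functions that are negative on $B_{u_1},\dots,B_{u_i}$ and positive on the later sets. They form a non-empty open set, by compactness. This set therefore contains a basis $g_0,\dots,g_d$ of the affine functions.

A suitable vector-valued combination of $\sigma(g_0),\dots,\sigma(g_d)$ equals $0$ on the first $i$ sets and $F_{u_{i+1}}^{-1}-F_{u_i}^{-1}$ on the later ones. Add all these combinations to $F_{u_1}^{-1}$. ∎

**Proof of Theorem 2.** Let $K_0'$ be the polytope of points of $K_0$ at distance at least $\gamma\lambda^{-n}$ from its boundary. The cores of level $n$ are the sets $F_w(K_0')$.

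Write $n=s_1+\dots+s_L$ with $1\le s_\ell\le s=\lceil n/L\rceil$. For each $\ell$, choose one of the ordered sets $U_\ell\subseteq[r]^{s_\ell}$ from Lemma 4. Let $\theta_\ell$ be its direction and $\pi_\ell$ the penalty of its intervals. Set $y_0=x$ and $y_\ell=G_{U_\ell}(y_{\ell-1})$, and define
$$\Phi(x)=\sum_{\ell=1}^L\Big(\psi_{K_0}(y_{\ell-1})+\pi_\ell(\langle\theta_\ell,y_{\ell-1}\rangle)\Big)+\psi_{K_0'}(y_L).$$
This uses $L+1$ hidden layers of width $O(r^s)$.

If $\Phi(x)=0$, then each $y_{\ell-1}$ lies in some $B_{u_\ell}$ with $u_\ell\in U_\ell$. Hence $x=F_{u_1\cdots u_L}(y_L)$ with $y_L\in K_0'$, so $x$ lies in a core. Conversely, $\Phi$ vanishes on the core of every word in $U_1\times\dots\times U_L$. There are $O(n^{2L})$ choices of $U_1,\dots,U_L$, and together they cover all words. Lemma 3 completes the proof. ∎

## C Proof of Theorem 3

For a lattice IFS and a word $u$ of length $p$,
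$$F_u^{-1}(x)=A^px-a_u,\qquad a_u=\sum_{i=1}^pA^{p-i}a_{u_i}\in\Lambda .$$
Let $\xi_1,\dots,\xi_d$ be a basis of $\Lambda^*$. As in Appendix B, split words of length $n$ into $L$ blocks of length at most $s=\lceil n/L\rceil$.

**Lemma 6.** *For $i\le d$ and $1\le p\le s$, let $E_{i,p}\subset\mathbb Z$ have size at most $M$. Call $w\in[r]^n$ admissible if $\langle\xi_i,a_u\rangle\in E_{i,|u|}$ for all $i$ and every non-empty prefix $u$ of every block of $w$. Some network with $L+2$ hidden layers and width $Me^{O(\sqrt n)}$ is positive on the cores of all admissible words and negative outside $K_n$.*

**Proof.** Choose $q=O(\sqrt n)$ *checkpoints* in $\{0,\dots,n\}$, including all block boundaries, with gaps at most $\lceil\sqrt n\rceil$. Fix an integer $R$ larger than the length of each interval $J_i=\langle\xi_i,K_0\rangle$. We build one test for each assignment of residues $c_{i,j}$ modulo $R$ to the coordinates $i$ and checkpoints $j>0$. There are at most $R^{dq}$ assignments.

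*The first $L$ layers.* Put $y_0=x$. For a checkpoint $j>0$, let $j^-$ be the last block boundary strictly before $j$, and let $p=j-j^-$. The intervals
$$t+J_i,\qquad t\in E_{i,p},\quad t\equiv c_{i,j}\pmod R,$$
are disjoint. If there are none, discard the assignment. From the number $\langle\xi_i,A^py_{j^-}\rangle$, one layer computes the penalty of these intervals and a value $\zeta_i$ that equals $t$ on $t+J_i$. Set $y_j=A^py_{j^-}-\zeta$, where $\zeta$ is the vector with $\langle\xi_i,\zeta\rangle=\zeta_i$ for all $i$. Layer $\ell$ handles all checkpoints of block $\ell$ in parallel, and carries the earlier results forward.

*Layer $L+1$.* Fix a linear functional $f$ that is injective on $\Lambda$. For consecutive checkpoints $j<j'$, compute a penalty that vanishes exactly when
$$f\big(A^{j'-j}y_j-y_{j'}\big)\in\{f(a_u):u\in[r]^{j'-j}\}.$$
Let $\Phi$ be the sum of all penalties, $\psi_{K_0}(x)$ and $\psi_{K_0'}(y_n)$. Its width is $O\big(q(M+r^{\lceil\sqrt n\rceil})\big)$.

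Suppose that $\Phi(x)=0$. Then every $\zeta$ lies in $\Lambda$, so $y_j\equiv A^jx\pmod\Lambda$ at every checkpoint. Hence $A^{j'-j}y_j-y_{j'}\in\Lambda$, and by injectivity it equals some $a_u$ with $|u|=j'-j$. This means that $y_j=F_u(y_{j'})$. Since $y_n\in K_0'$, the point $x$ lies in a core. So $\Phi$ is a test.

Conversely, let $x$ lie in the core of an admissible word $w$. Choose $c_{i,j}\equiv\langle\xi_i,a_u\rangle$, where $u=w_{j^-+1}\cdots w_j$. Inductively, $y_{j^-}=F_{w|j^-}^{-1}(x)$, and so $A^py_{j^-}=a_u+F_{w|j}^{-1}(x)\in a_u+K_0$. Therefore $\zeta=a_u$ and $y_j=F_{w|j}^{-1}(x)$, and every term of $\Phi$ vanishes. Now apply Lemma 3. ∎

**Proof of Theorem 3.** For part 1, let $E_{i,p}$ consist of all values of $\langle\xi_i,a_u\rangle$ with $|u|=p$. Since $\|a_u\|=O(\lambda^{-p})$, Lemma 6 applies with $M=O(\lambda^{-s})$, and all words are admissible.

For part 2, replace $\Lambda$ by the larger lattice $\{x:\langle\xi_i,x\rangle\in\mathbb Z\text{ for all }i\}$. It is preserved by $bI$, and the given vectors $\xi_i$ form a basis of its dual. Since $b^mX-a_{w|m}\in K_0$, every fixed non-zero $\xi\in\Lambda^*$ satisfies
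$$H\big(\langle\xi,a_{w|m}\rangle\big)=H_m(\xi)+O(1).\tag{5}$$
So we can fix $m$ such that the left side is at most $(h^*+\epsilon/3)m$ for each $\xi_i$.

Cut a uniform word of length $s$ into subwords $u_1,u_2,\dots$ of length $m$ and a shorter remainder. For each $i$, the values $\langle\xi_i,a_{u_1}\rangle,\langle\xi_i,a_{u_2}\rangle,\dots$ are independent and identically distributed. By the asymptotic equipartition property, with probability $1-o(1)$ their sequence lies in a fixed set of at most $e^{(h^*+\epsilon/2)s}$ typical sequences.

We have $a_{uu'}=b^{|u'|}a_u+a_{u'}$. So for the prefix $u$ of any given length $p$, each sequence leaves at most $r^m$ possible values of $\langle\xi_i,a_u\rangle$. Let $E_{i,p}$ collect these values over the typical sequences, giving $M\le r^me^{(h^*+\epsilon/2)s}$.

Extend any block shorter than $s$ by random letters. A union bound over the $d$ coordinates and $L$ blocks shows that a $1-o(1)$ fraction of the words is admissible. Lemma 6 gives the required width for large $n$. ∎

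## D Proof of Theorem 4

After a change of scale and origin, assume that $K_0\subseteq[0,\frac12]^d$. Let $\gamma=\gamma_0\lambda^n$. Choose an integer $p=n\log_2(1/\lambda)+O(1)$ such that cubes of side $2^{-p}$ have diameter less than $\gamma/4$.

We build one test for each $\delta\in\{0,\frac12\}^d$. Put $t_i=2^px_i+\delta_i$. Each of the first $L$ layers reads the next group of at most $\lceil p/L\rceil$ binary digits of $\lfloor t_i\rfloor$, and subtracts their contribution. To do so it applies the interval operation of Appendix B to the intervals
$$\big[2^gl+\tfrac14,\ 2^g(l+1)-\tfrac14\big],$$
where $l$ ranges over the values of the group and $g$ is the number of digits after it. The width is $\lambda^{-n/L}\mathrm{poly}(n)$.

If the penalties vanish, the digits are correct, and they identify a cube of side $2^{-p}$ that contains $x$. For each $x\in K_0$, some $\delta$ puts every $t_i$ at distance at least $\frac14$ from the integers. For this $\delta$ all penalties vanish.

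Now consider the following computation on the digits. Start at the center of the cube. For $n$ steps, choose a piece of level one containing the current point, or an arbitrary piece if none is found, and apply the inverse of its map. Accept if the final point lies in $K_0$ at distance at least $\gamma_0/2$ from the boundary. Errors grow by a constant factor per step, so $O(n)$ bits of precision keep them below any fixed multiple of $\gamma$. The computation therefore has Boolean circuits of polynomial size.

If $x$ is in a core, every intermediate point lies at least $3\gamma/4$ inside the correct piece, and the circuit accepts. If the circuit accepts after following a word $w$, the center lies more than $\gamma/4$ inside $Q_w$, so $x$ is in the interior of $K_n$.

By hypothesis, these circuits can be replaced by threshold circuits of polynomial size and constant depth, independent of $L$. Two ReLUs simulate a threshold gate on Boolean inputs. Let $\Phi$ be the sum of the penalties, $\psi_{K_0}(x)$ and $\sigma(1-\text{output})$. Apply Lemma 3 to these $2^d$ tests. ∎

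## E Proof of Theorem 5

We use the following case of [5, Theorem 1.1]. Consider the equal-weight self-similar measure of $r$ maps $f_i(t)=(t+t_i)/b$ on the line. If its dimension is less than $\min\{1,\log r/\log b\}$, then
$$\Delta_m=\min_{u\ne u'\in[r]^m}|f_u(0)-f_{u'}(0)|\quad\text{satisfies}\quad-\tfrac1m\log\Delta_m\to\infty .$$
The next step is the argument of Solomyak and Shmerkin given in [5, Theorem 1.6].

Suppose that a unit vector $\theta$ has $h(\theta)<\min\{\log r,\log b\}$. By (1), the cited theorem applies to $\mu_\theta$, for which $f_u(0)=b^{-m}\langle\theta,a_u\rangle$. Distinct words of the same length have distinct $a_u$, by Assumption 1. So for every large $m$ there is $\eta_m\in\Lambda\setminus\{0\}$ with
$$\|\eta_m\|=O(b^m),\qquad|\langle\theta,\eta_m\rangle|\le b^{-2m}.$$
Then $\det(\eta_m,\eta_{m+1})=O(b^{-m})$. These determinants lie in a discrete subgroup of $\mathbb R$, so they eventually vanish. From then on, all $\eta_m$ are non-zero integer multiples of one primitive vector, which must be orthogonal to $\theta$. Hence $\theta$ is parallel to a vector of $\Lambda^*$.

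Every other direction attains the upper bound in (1). It follows that $h$ is the infimum of $h(\xi)$ over primitive $\xi\in\Lambda^*$.

By the symmetry of the digits, $TX$ is distributed as a translate of $X$. So $h(T^\top\xi)=h(\xi)$. The vectors $\xi$ and $T^\top\xi$ are linearly independent and both lie in $\Lambda^*$. Case 3 of Corollary 1 now shows that the rate is $h$.

It remains to prove (2). Let $Y_m=\langle\xi,a_{w|m}\rangle$, so that $Y_m=bY_{m-1}+\langle\xi,a_{w_m}\rangle$. This gives $H(Y_m)\le H(Y_{m-1})+H(\langle\xi,a\rangle)$. On the other hand, $Y_m\bmod b$ is a function of $w_m$, and so
$$H(Y_m)\ge H(Y_m\bmod b)+H(Y_m\mid w_m)=H\big(\langle\xi,a\rangle\bmod b\big)+H(Y_{m-1}).$$
Iterating both inequalities and using (5) gives (2). ∎
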